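# The optimal noise for confidence intervals with conditional coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which noise distribution, for a given variance, minimizes the worst-case length of conditional confidence intervals after selection with a randomized response. We show that the Gaussian bound of Kivaranovic and Leeb (2024) is exactly optimal among all noise distributions above a critical dimension, and that it can be improved below it. We identify the critical dimension, including its leading constant. In one dimension, Gaussian noise is never optimal. We also find the optimal length to first order as the noise level $\tau$ vanishes, uniformly in the dimension. In fixed dimension it is of order $\sqrt{\log(1/\tau)}$ instead of $1/\tau$, and contaminated normal noise attains it.

## 1 Introduction

When a parameter is chosen after looking at the data, the usual confidence interval for it can lose its coverage. The polyhedral method of Lee et al. (2016) restores coverage by conditioning on the selection event, but the resulting intervals typically have infinite expected length (Kivaranovic and Leeb, 2021). One remedy is to select on a noisy copy of the data (Tian and Taylor, 2018) or on a subsample (Fithian et al., 2017).

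Kivaranovic and Leeb (2024) quantified the effect of Gaussian noise. If the data have variance $\sigma^2$ and the noise has variance $\tau^2$, the conditional interval is longer than the unadjusted one by a factor of at most $\sqrt{1+\sigma^2/\tau^2}$. This holds for all selection events and all data, and it is tight.

The noise, however, is chosen by the analyst. In this paper we ask whether another distribution with the same variance gives a better bound. The answer depends on the dimension $n$ of the randomized data. For 95% intervals and small $\tau/\sigma$, Gaussian noise is exactly optimal if $n\tau^2/\sigma^2$ exceeds a constant close to $1.19$, and it is not optimal below that constant. In fixed dimension, the optimal worst-case length is asymptotically $\sigma\sqrt{8(n+1)\log(\sigma/\tau)}$. Equivalently, the noise variance needed to guarantee a given length decays exponentially in the squared length, whereas for Gaussian noise it decays like the reciprocal of the squared length.

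Several authors have studied randomized selection with a given noise distribution; see Neufeld et al. (2026) for a review. Tian and Taylor (2018) bound the leftover Fisher information under Gaussian noise. They also use Laplace and logistic noise, and their numerical comparison suggests that logistic noise may preserve more information. Rasines and Young (2023) and Panigrahi et al. (2024) compare Gaussian randomization with sample splitting. Zrnic and Jordan (2023) and the hybrid intervals of Andrews et al. (2024) control length under weaker coverage requirements. We know of no earlier optimality result for the noise in conditional inference.

The analogous design problem in differential privacy has received more attention (Geng and Viswanath, 2016), and Selvi et al. (2025) treat it by linear programming duality. Wei et al. (2026) show that the Gaussian mechanism is asymptotically optimal in high dimension and improve on it in low dimension. Our results have a similar shape, but the constraint is different and our optimality holds exactly in finite dimension.

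Section 2 illustrates the results with the file-drawer problem. Section 3 states them formally. Section 4 relates them to the polyhedral method and to sample splitting, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Overview and Motivation

In the randomized file-drawer problem (Rosenthal, 1979; Tian and Taylor, 2018), we observe $Z\sim N(\mu,1)$ and report an interval for $\mu$ only if $Z+R\in T$. Here $R$ is independent noise and, say, $T=(1.64,\infty)$. For $R\sim N(0,\tau^2)$, the supremum of the length of the equal-tailed 95% conditional interval is $3.92\sqrt{1+1/\tau^2}$.

Now draw $R$ from the contaminated normal distribution (Tukey, 1960)
$$
(1-\varepsilon)\,N(0,\tau^2/2)+\varepsilon\, N(0,9),\qquad \varepsilon=\tau^2/18 .
$$
Its variance is less than $\tau^2$. Proposition 3.3 gives the following bounds, which hold for every $T$ and every observation.

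| $\tau$ | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Gaussian noise, worst-case length | 8.8 | 20.0 | 39.4 | 392.0 |
| Contaminated noise, upper bound | 8.7 | 9.6 | 10.2 | 12.1 |

Long intervals arise when a distant mean is compatible with an observation near the boundary of $T$, because selection forces the observation there. Under contamination, a distant mean would more plausibly have been selected through a rare large value of $R$. It is therefore rejected once its normal tail probability falls well below $\varepsilon$, which happens at distance about $\sqrt{2\log(1/\varepsilon)}$.

In $n$ dimensions, inference on one contrast conditions on the other $n-1$ directions. For some selection events, these directions show that the contaminating component was almost certainly not used, and its protection is lost. Theorem 3.2 shows that, in sufficiently high dimension, no noise distribution avoids this difficulty.

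## 3 Main technical results

Let $Y\sim N(\theta,\sigma^2I_n)$ with $\sigma$ known, and let $\omega$ be independent noise with distribution $G$ on $\mathbb R^n$. For a unit vector $\eta$, put
$$
\mu=\eta'\theta,\qquad Z=\eta'Y,\qquad R=\eta'\omega,\qquad Y_\perp=Y-Z\eta,\qquad \omega_\perp=\omega-R\eta .
$$
Write $\phi$ and $\Phi$ for the standard normal density and c.d.f. Let $T\subseteq\mathbb R^n$ be a Borel set. Given $Y_\perp=w$ and $Y+\omega\in T$, the density of $Z$ is proportional to
$$
\phi\Big(\frac{x-\mu}{\sigma}\Big)\pi(x),\qquad \pi(x)=\mathbb P(w+x\eta+\omega\in T).
$$
We assume that $\pi$ is not almost everywhere zero, and denote the corresponding c.d.f. by $F_\mu$.

For $z$ with $0<F_\mu(z)<1$, the map $\mu\mapsto F_\mu(z)$ decreases continuously and strictly from $1$ to $0$, by the monotone likelihood ratio. Define $\mu_a(z)$ by $F_{\mu_a(z)}(z)=1-a$. Fix $\alpha\in(0,1/2)$ and put $q=\Phi^{-1}(1-\alpha)$. Then $[\mu_\alpha(Z),\mu_{1-\alpha}(Z)]$ has conditional coverage $1-2\alpha$.

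The worst-case length and the size of the noise are
$$
L(G)=\sup_{\eta,\,T,\,w,\,z}\big\{\mu_{1-\alpha}(z)-\mu_\alpha(z)\big\},\qquad V(G)=\frac1n\,\mathbb E\|\omega\|^2 .
$$
The object of this paper is
$$
L_n(\tau)=\inf\{L(G):V(G)\le\tau^2\}.
$$
The infimum is over all distributions, with no assumption of symmetry or smoothness. The result of Kivaranovic and Leeb (2024), which we recover in Appendix A, gives
$$
L\big(N(0,\tau^2I_n)\big)=2\sigma\ell_\tau,\qquad \ell_\tau=q\sqrt{1+\sigma^2/\tau^2}.
$$

Our first result shows that a bound on $L(G)$ is a system of linear constraints on $G$. For $\ell>0$ and $m,z\in\mathbb R$, let
$$
\kappa_\ell(x)=\alpha e^{\ell|x|}-(1-\alpha)e^{-\ell|x|},\qquad \gamma_{m,z}(x)=e^{mx-x^2/2}\,\kappa_\ell(x-z).
$$
By rescaling, it is enough to treat $\sigma=1$.

**Theorem 3.1.** *Let $\sigma=1$. Then $L(G)\le2\ell$ if and only if, for every unit vector $\eta$ and all $m,z\in\mathbb R$,*
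$$
\mathbb E\big[\gamma_{m,z}(R)\mid\omega_\perp\big]\ge0\quad\text{almost surely.}\tag{1}
$$

The critical dimension is governed by the universal constant
$$
c_*=\sup_{0<p<1,\ v>0}\ \frac{2(1-p)p^2v}{(1+p^2v)\log(1+v)}\approx0.3107 .\tag{2}
$$

**Theorem 3.2.** *For each $\delta\in(0,1)$ there is $n_0=n_0(\alpha,\delta)$ such that the following holds for all $n$, $\sigma$ and $\tau$.*

*(a) If $n\ge(1+\delta)c_*\ell_\tau^2+n_0$, then $L_n(\tau)=2\sigma\ell_\tau$.*

*(b) If $n\le(1-\delta)c_*\ell_\tau^2-n_0$, or if $n=1$, then $L_n(\tau)<2\sigma\ell_\tau$.*

Part (a) is an exact statement: for each $\tau$, Gaussian noise is optimal in all sufficiently large dimensions. As $\tau/\sigma\to0$, the transition occurs at $n\tau^2/\sigma^2=c_*q^2$, which is about $1.19$ for $\alpha=0.025$. The next two results describe how much can be gained below the transition.

**Proposition 3.3.** *Let $G=(1-\varepsilon)N(0,\sigma^2t_1I_n)+\varepsilon N(0,\sigma^2t_2I_n)$ with $0<t_1<t_2$ and $0<\varepsilon<1$. Then*
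$$
L(G)^2\le8\sigma^2\Big(1+\frac1{t_2}\Big)\log\frac{(t_2/t_1)^{(n-1)/2}\sqrt{1+t_2}}{2\alpha\varepsilon}.
$$

**Theorem 3.4.** *As $\tau/\sigma\to0$, uniformly in $n\ge1$,*
$$
L_n(\tau)=(1+o(1))\,\sigma\,\min\Big\{\frac{2q\sigma}{\tau},\ \sqrt{8(n+1)\log(\sigma/\tau)}\Big\}.
$$
*The first term is attained by Gaussian noise. The second is attained by the noise in Proposition 3.3 with $t_1=\tau^2/(2\sigma^2)$, $t_2=\log(\sigma/\tau)$ and $\varepsilon=t_1/t_2$.*

For small noise there are thus three regimes. Gaussian noise is exactly optimal when $n\tau^2/\sigma^2$ is above $c_*q^2$. It is optimal only to first order between this value and $q^2/(2\log(\sigma/\tau))$. Below the latter value, it is not optimal even to first order.

**Remark 3.5 (Exponential tails).** Laplace and logistic noise cannot attain the logarithmic rate. Let $\sigma=1$ and $\alpha=0.025$, and suppose that $\mathbb Ee^{|R|/b}\le2$ and $\mathbb ER^2\le4$. If $L(G)\le2/b$, then (1) with $\ell=1/b$ and $m=z=0$, together with Jensen's inequality, gives $2\alpha\ge(1-\alpha)e^{-2}/2$. This is false, so $L(G)>2/b$. For the two families mentioned, $b$ is proportional to $\tau$.

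## 4 Application to selective inference

### 4.1 The polyhedral method with general noise

Computing $\pi$ requires an $n$-dimensional integral. This can be avoided by also conditioning on $\omega_\perp=u$. Inference is then based on
$$
Z\mid Z+R\in\{x:w+u+x\eta\in T\},
$$
where $R$ has its conditional distribution $G_{\eta,u}$. If $T$ is a finite union of polyhedra, the truncation set is the finite union of intervals computed by the polyhedral method.

Condition (1) need only be checked for rational $m$ and $z$, by continuity. It therefore says that almost every $G_{\eta,u}$ satisfies the one-dimensional version of (1). Hence
$$
L(G)=\sup_\eta\ \operatorname*{ess\,sup}_u\ L(G_{\eta,u}).
$$
The extra conditioning leaves the worst-case length unchanged, and all results of Section 3 apply to these intervals as well.

### 4.2 Comparison with sample splitting

Let $Z$ be a Gaussian sample mean with variance $\sigma^2$, and hold out a fraction $f$ of the sample from selection. The selection statistic is then $Z$ plus independent Gaussian noise of variance $\tau^2=\sigma^2f/(1-f)$. Sample splitting gives the length $2q\sigma/\sqrt f=2\sigma\ell_\tau$. Kivaranovic and Leeb (2024) show that data carving gives shorter intervals, with the same supremum.

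By Theorem 3.2(b), for every $f$ there is a noise distribution of no larger variance whose intervals beat sample splitting by a fixed margin, for all selection events and all data. By Theorem 3.4, the worst-case length can be reduced to $(1+o(1))\,\sigma\sqrt{8\log(1/f)}$ as $f\to0$.

## 5 Examples

### 5.1 Inference on winners

Suppose that a coordinate $\theta_i$ is selected by an arbitrary rule applied to $Y+\omega$, for instance by taking the largest entry. Only coordinate directions $\eta$ are then relevant, and the proof of Theorem 3.1 treats each direction separately. If $\omega$ has i.i.d. coordinates, then $R$ is independent of $\omega_\perp$ and (1) reduces to the case $n=1$. The bounds in the table of Section 2 thus hold for any number of candidates.

### 5.2 Lasso selection

The Lasso depends on the response only through its projection on the column space of the design $X$. The usual targets are contrasts in the same space. Noise need only be added there, so the relevant dimension is the rank $d$ of $X$.

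For contaminated normal noise, $G_{\eta,u}$ is a mixture of two normal distributions, and the pivot of Section 4.1 requires only one-dimensional integration. Proposition 3.3 with $n=d$ bounds the length for every selected model and every unit contrast, with or without conditioning on signs.

## 6 Discussion

We have shown that the Gaussian length bound is the best possible in high dimension, and far from the best possible when the dimension and the noise are both small.

Our criterion is the worst case, over all selection events, of the usual equal-tailed conditional interval, with noise measured by its second moment. A different noise may be preferable for a particular selector, or for average length under a given mean. We have also not computed $n_0$, so for a fixed $\tau$ Theorem 3.2 leaves a finite range of dimensions undecided. Below the critical dimension, the optimal length is determined only asymptotically.

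## Appendix A: Proofs of Theorem 3.1 and Proposition 3.3

Throughout the appendices, $\sigma=1$ and $U\sim N(0,1)$. We often use that $\kappa_\ell(x)=2\alpha\cosh(\ell x)-e^{-\ell|x|}$.

**Proof of Theorem 3.1.** We first show, by a Neyman–Pearson argument, that for fixed $\pi$ all intervals have length at most $2\ell$ if and only if
$$
\int\gamma_{m,z}(x)\pi(x)\,dx\ge0\quad\text{for all }m,z.\tag{3}
$$
Put $N_\pm=\int e^{mx-x^2/2\pm\ell(x-z)}\pi(x)\,dx$. For any $z'$, bound $e^{-\ell|x-z|}$ by $e^{\ell(x-z)}$ on $\{x\le z'\}$ and by $e^{-\ell(x-z)}$ on $\{x>z'\}$. This gives
$$
\int\gamma_{m,z}\,\pi\ \ge\ N_+\big(\alpha-F_{m+\ell}(z')\big)+N_-\big(F_{m-\ell}(z')-(1-\alpha)\big),
$$
with equality if $z'=z$.

If all lengths are at most $2\ell$, choose $z'$ with $F_{m-\ell}(z')=1-\alpha$. Then $F_{m+\ell}(z')\le\alpha$, and (3) follows. Conversely, assume (3) and take $z'=z$ and $m=\mu_\alpha(z)+\ell$. The second term vanishes, so $F_{m+\ell}(z)\le\alpha$. This means that $\mu_{1-\alpha}(z)\le\mu_\alpha(z)+2\ell$.

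Now assume (1). Fubini's theorem and the substitution $y=x+R$ give
$$
\int\gamma_{m,z}\,\pi=\int e^{my-y^2/2}\,\mathbb E\big[\gamma_{y-m,\,y-z}(R)\,1_T(w+y\eta+\omega_\perp)\big]\,dy\ge0 .
$$
For the converse, take $w=0$ and $T=\{r\eta+u:|r|<\varepsilon,\ u\in A\}$, where $A$ is a Borel subset of $\eta^\perp$. Divide (3) by $2\varepsilon$ and let $\varepsilon\to0$. Since $\gamma_{m,z}$ is bounded and continuous, we obtain $\mathbb E[\gamma_{m,z}(-R)1_A(\omega_\perp)]\ge0$. As $\gamma_{m,z}(-r)=\gamma_{-m,-z}(r)$, this is (1). ∎

We record two consequences that are used below.

*Averaging over directions.* Let $\xi$ be the first coordinate of a uniform point on the unit sphere in $\mathbb R^n$. For a measurable $W:[0,\infty)\to[0,\infty)$, put
$$
\Psi_{\gamma,W}(y)=\mathbb E\big[\gamma(\sqrt y\,\xi)\,W\big(y(1-\xi^2)\big)\big].
$$
Multiply (1) by $W(\|\omega_\perp\|^2)$, take expectations and average over $\eta$. For $\gamma=\gamma_{m,z}$, we obtain
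$$
L(G)\le2\ell\quad\Longrightarrow\quad\mathbb E\,\Psi_{\gamma,W}(\|\omega\|^2)\ge0,\tag{4}
$$
provided that $\mathbb E\,\Psi_{|\gamma|,W}(\|\omega\|^2)<\infty$.

*Gaussian functions.* For a function $f$ on $\mathbb R^n$ and $u\perp\eta$, put
$$
\Xi_f=\Xi_f(\eta,u,m,z)=\int\gamma_{m,z}(r)f(u+r\eta)\,dr .
$$
If $G$ has a density proportional to $f$, then (1) says that $\Xi_f\ge0$ for almost every $u$. Let $e_\beta(x)=e^{-\beta\|x\|^2}$ and $s=s(\beta)=(1+2\beta)^{-1/2}$. For $\beta>0$, completing the square gives
$$
\Xi_{e_\beta}=\sqrt{2\pi}\,s\,e^{-\beta\|u\|^2+m^2s^2/2}\,\bar\kappa_s(ms^2-z),\qquad\bar\kappa_s(d)=\mathbb E\,\kappa_\ell(d+sU).\tag{5}
$$
Define $j(x)=e^{x^2/2}(\Phi(x)-\Phi(q))$, which has the sign of $x-q$ for real $x$. Then
$$
\bar\kappa_s(d)=e^{-d^2/(2s^2)}\big\{j(\ell s+d/s)+j(\ell s-d/s)\big\},\tag{6}
$$
$$
\bar\kappa_s(d)=2j(\ell s)\cosh(\ell d)+\frac2s\int_0^{|d|}\sinh\big(\ell(|d|-y)\big)\phi(y/s)\,dy.\tag{7}
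$$
Formula (6) follows from $\int_0^\infty e^{ay}\phi(y/s)\,dy=se^{a^2s^2/2}\Phi(as)$. For (7), note that $\kappa_\ell''=\ell^2\kappa_\ell$ away from $0$ and that $\kappa_\ell'$ jumps by $2\ell$ at $0$. So $\bar\kappa_s$ is the even solution of $\bar\kappa_s''=\ell^2\bar\kappa_s+(2\ell/s)\phi(\cdot/s)$ with $\bar\kappa_s(0)=2j(\ell s)$.

By (7), $\Xi_{e_\beta}\ge0$ everywhere if and only if $\ell s\ge q$. With $\beta=1/(2\tau^2)$, this shows that $L(N(0,\tau^2I_n))=2\ell_\tau$.

**Proof of Proposition 3.3.** Put $s_i^2=t_i/(1+t_i)$. By (5), the density of $N(0,t_iI_n)$ has $\Xi=c_i\,\bar\kappa_{s_i}(ms_i^2-z)$, where
$$
c_i=(2\pi t_i)^{-(n-1)/2}(1+t_i)^{-1/2}e^{-\|u\|^2/(2t_i)+m^2s_i^2/2}.
$$
We have $c_1\le Qc_2$, where $Q=(t_2/t_1)^{(n-1)/2}\sqrt{1+t_2}\ge1$. Also, $\bar\kappa_{s_1}\ge-1$ and $\bar\kappa_{s_2}\ge2\alpha e^{\ell^2s_2^2/2}-1$. For the mixture, therefore,
$$
\Xi\ge c_2\big(2\alpha\varepsilon\, e^{\ell^2s_2^2/2}-Q\big).
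$$
The right-hand side vanishes for $\ell^2=2s_2^{-2}\log(Q/(2\alpha\varepsilon))$. Theorem 3.1 completes the proof. ∎

## Appendix B: Proof of Theorem 3.2

Unless stated otherwise, $\ell=\ell_\tau$. Put $\beta_0=1/(2\tau^2)$, $g_0=e_{\beta_0}$ and $s_0=s(\beta_0)$, so that $\ell s_0=q$. By (5) and (7), $\Xi_{g_0}\ge0$, with equality exactly when $z=ms_0^2$. We call these constraints *active*.

To prove optimality, we write the second moment as a nonnegative combination of active constraints. To disprove it, we find a perturbation that relaxes all active constraints and lowers the second moment. The next two propositions make this precise, and they are proved in Sections B.1 and B.2. For $\lambda\ge0$, write $\gamma_\lambda$ for $\gamma_{m,z}$ with $m=\lambda\ell$ and $z=ms_0^2$.

**Proposition B.1.** *For each $\delta\in(0,1)$ there is $n_0=n_0(\alpha,\delta)\ge3$ with the following property. If $n\ge(1+\delta)c_*\ell^2+n_0$, there are $\lambda>0$ and nonnegative measurable functions $W_0,W_\lambda$, bounded by a multiple of $(1+y)^{3/2}$, such that*
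$$
\Psi_{\gamma_0,W_0}(y)+\Psi_{\gamma_\lambda,W_\lambda}(y)=q^2\Big(\frac y{n\tau^2}-1\Big)\quad\text{for all }y\ge0 .\tag{8}
$$

**Proposition B.2.** *Let $h=\rho e_b+h_1$, where $\rho>0$, $0<b<b_1\le\beta_0$, and $h_1$ is real, continuous and bounded in absolute value by a multiple of $e_{b_1}$. Suppose that $\Xi_h>0$ at all active constraints and that $\int(\|x\|^2-n\tau^2)h(x)\,dx<0$. Then $L_n(\tau)<2\ell_\tau$.*

**Proof of Theorem 3.2(a).** Let $L(G)\le2\ell_\tau$ and $V(G)<\infty$. For $n\ge3$, $\xi$ has a bounded density. Since each $\gamma$ in (8) is bounded and integrable, $\mathbb E|\gamma(\sqrt y\,\xi)|\le C(1+y)^{-1/2}$. Hence $\Psi_{|\gamma|,W}(y)\le C(1+y)$, and (4) applies to both terms in (8). It gives $V(G)\ge\tau^2$.

If $L(G)<2\ell_\tau$, then $L(G)\le2\ell_{\tau'}$ for some $\tau'>\tau$. The condition on $n$ also holds for $\tau'$, so $V(G)\ge\tau'^2>\tau^2$. Thus $L_n(\tau)=2\ell_\tau$. ∎

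**Proof of Theorem 3.2(b) for $n\le(1-\delta)c_*\ell^2-n_0$.** We perturb by a Gaussian function with a complex parameter. Choose $p,v$ for which the ratio in (2) exceeds $(1-\delta)c_*$. Define $b_1$ by $p=2b_1/(1+2b_1)$, and put $\beta=b_1(1+i\sqrt v)$ and $a=\operatorname{Re}s(\beta)^2$. Then
$$
s(b_1)^2=1-p,\qquad a=\frac{1-p}{1+p^2v},\qquad\frac{|\beta|}{b_1}=\sqrt{1+v}.
$$
The ratio in (2) therefore equals $(s(b_1)^2-a)/\log(|\beta|/b_1)$. By continuity, there is $b\in(0,b_1)$ with
$$
\Delta:=s(b)^2-a>(1-\delta)c_*\log(|\beta|/b).\tag{9}
$$

Constants below depend only on $\alpha$ and $\delta$. A large $n_0$ forces $\ell$ to be large and $\tau$ to be small. We may thus assume that
$$
b_1\le\beta_0,\qquad s_0^2\le a,\qquad\tau^2\le\frac1{4|\beta|},\qquad2j(\ell s(b))\ge\alpha e^{\ell^2s(b)^2/2}.
$$
At an active constraint, (5) and (7) give
$$
\Xi_{e_b}\ge C^{-1}e^{-b\|u\|^2+(m^2+\ell^2)s(b)^2/2}\cosh\big(\ell m(s(b)^2-s_0^2)\big).
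$$
For $e_\beta$, we integrate the term $2\alpha\cosh$ in $\kappa_\ell$ exactly and bound the other term by $1$:
$$
|\Xi_{e_\beta}|\le Ce^{-b_1\|u\|^2}\Big\{e^{(m^2+\ell^2)a/2}\cosh\big(\ell m(a-s_0^2)\big)+e^{m^2s(b_1)^2/2}\Big\}.
$$
Since $s_0^2\le a\le s(b_1)^2\le s(b)^2$, it follows that $|\Xi_{e_\beta}|<\rho\,\Xi_{e_b}$ at all active constraints, where $\rho=C'e^{-\ell^2\Delta/2}$.

Next, let
$$
I(\beta)=\int(\|x\|^2-n\tau^2)e_\beta(x)\,dx=n\Big(\frac\pi\beta\Big)^{n/2}\Big(\frac1{2\beta}-\tau^2\Big).
$$
Choose $|\zeta|=1$ with $\zeta I(\beta)=-|I(\beta)|$, and put $h=\rho e_b+\operatorname{Re}(\zeta e_\beta)$. Then $\Xi_h>0$ at all active constraints. Moreover,
$$
\frac{\rho I(b)}{|I(\beta)|}\le C''\exp\Big\{\frac n2\log\frac{|\beta|}b-\frac{\ell^2\Delta}2\Big\}\le C''\Big(\frac b{|\beta|}\Big)^{n_0/2},
$$
by (9) and the assumption on $n$. For large $n_0$ this is less than $1$, and Proposition B.2 applies. ∎

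**Proof of Theorem 3.2(b) for $n=1$.** Suppose that $L_1(\tau)=2\ell_\tau$. Let $\chi(r)=e^{-r^2/(2s_0^2)}\kappa_\ell(r)$ and $b=\beta_0/2$. For a continuous, compactly supported $\psi$, at an active constraint,
$$
\Xi_{\psi g_0}=e^{m^2s_0^2/2}(\chi*\psi)(z),\qquad\Xi_{e_b}\ge c_1e^{m^2s_0^2/2},
$$
where $c_1>0$ by (7). Consider $h=\rho e_b-\psi g_0$ with $c_1\rho>\sup(\chi*\psi)^+$. It satisfies all hypotheses of Proposition B.2 except possibly the last, which must therefore fail. Letting $\rho$ decrease to its lower limit, we get
$$
\Lambda(\psi):=\int(r^2-\tau^2)\psi(r)g_0(r)\,dr\le C\sup(\chi*\psi)^+ .
$$

Thus $\chi*\psi\mapsto\Lambda(\psi)$ is a well-defined linear functional on a subspace of $C_0(\mathbb R)$, dominated by the sublinear functional $f\mapsto C\sup f^+$. By the Hahn–Banach and Riesz theorems, it is represented by a finite nonnegative measure $\nu$. As $\chi$ is even, this means that
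$$
\chi*\nu=(r^2-\tau^2)g_0=\tau^4g_0'' .
$$

The function $\chi$ has integral zero by (7), and it changes sign once on $(0,\infty)$, from negative to positive. Therefore $K(r)=\int_{|r|}^\infty\int_t^\infty\chi(x)\,dx\,dt$ is positive and integrable, and $K''=\chi$. The integrable function $K*\nu-\tau^4g_0$ has second derivative zero, so it vanishes.

Cramér's (1936) theorem states that if a convolution of two probability distributions is normal, then both are normal. So $K$ is proportional to a normal density and is smooth. But $K''=\chi$ has a corner at $0$, a contradiction. ∎

### B.1 Proof of Proposition B.1

We verify (8) by integrating it against all centered isotropic normal distributions. Let $\omega\sim N(0,tI_n)$, $\beta=1/(2t)$ and $x=\ell s(\beta)$, so that $x^2=\ell^2t/(1+t)$. By (5) and (6),
$$
\mathbb E\,\gamma_\lambda(R)=(1+t)^{-1/2}e^{(1+\lambda)^2x^2/2}D_\lambda(x),\tag{10}
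$$
where
$$
D_\lambda(x)=e^{-(1+\lambda)^2x^2/2+\lambda^2q^2-\lambda^2q^4/(2x^2)}\sum_\pm j\big(x\pm\lambda(x-q^2/x)\big).
$$
The function $D_\lambda$ is analytic on $\mathbb C\setminus\{0\}$, vanishes at $q$, and depends on neither $n$ nor $\tau$. In particular, $D_0(x)=2(\Phi(x)-\Phi(q))$.

For $\operatorname{Re}\beta>0$, the point $x$ lies in the sector $\Sigma=\{x\ne0:|\arg x|\le\pi/4\}$. We would like to divide by $D_0$, but it may have non-real zeros in $\Sigma$. The second term in (8) serves to cancel them.

**Lemma B.3.** *For every sufficiently small $\lambda>0$ there are functions $H_0,H_\lambda$ that are analytic and bounded on $\Sigma$, real and bounded below by a positive constant on $(0,\infty)$, and satisfy*
$$
D_0H_0+D_\lambda H_\lambda=\frac{x^2-q^2}{1+x^2}.
$$

*Proof.* For $\operatorname{Re}y\ge0$ we have $1-\Phi(y)=\phi(y)\int_0^\infty e^{-yr-r^2/2}\,dr$. Together with $\Phi(-y)=1-\Phi(y)$, this gives $|j(y)|\le1+|e^{y^2/2}|$ on $\mathbb C$. It also gives $\Phi(x)\to1$ as $x\to\infty$ in $\Sigma$. On $\Sigma$, both $x^2$ and $x^{-2}$ have nonnegative real part. Expanding $((1\pm\lambda)x\mp\lambda q^2/x)^2$ therefore shows that $D_\lambda$ is bounded on $\Sigma$ for $0\le\lambda\le1$.

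The entire function $D_0$ is nonzero at $0$ and tends to $2\alpha$ at infinity in $\Sigma$. So it has finitely many zeros in $\Sigma$, and they are simple because $D_0'=2\phi$. The only real one is $q$. Let $x_i$ denote the others.

From $j'(x)=xj(x)+(2\pi)^{-1/2}$ we get $j''(x_i)=x_i/\sqrt{2\pi}\ne0$. Since $j(x_i+d)+j(x_i-d)=j''(x_i)d^2+O(d^4)$ and $x_i^2\ne q^2$, we have $D_\lambda(x_i)\ne0$ for all $i$ and all small $\lambda>0$.

Fix such a $\lambda$ and put $S(x)=D_\lambda(x)(1+x^2)/(x^2-q^2)$. This function is analytic and bounded on $\Sigma$, and real on $(0,\infty)$. The points $y_i=1/(1+x_i^2)$ are distinct and non-real, and they form conjugate pairs. We claim that there is a real polynomial $P$ with
$$
P(y_i)=\frac1{S(x_i)}\ \text{ for all }i,\qquad0<P<\frac1{2\sup_\Sigma|S|}\ \text{ on }[0,1].
$$
Let $P_1$ be a real polynomial with the required values at the $y_i$, and let $P_2(y)=\prod_i(y-y_i)$. The polynomial $P_2$ is real and has no real zeros. By the Weierstrass theorem, polynomials $P_1+P_2P_3$ with real $P_3$ approximate any constant uniformly on $[0,1]$. This proves the claim.

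Now set
$$
H_\lambda(x)=P\Big(\frac1{1+x^2}\Big),\qquad H_0(x)=\frac{x^2-q^2}{(1+x^2)D_0(x)}\,\big(1-S(x)H_\lambda(x)\big).
$$
The singularities of $H_0$ at $q$ and at the $x_i$ are removable. Both functions are bounded near $0$ and near infinity in $\Sigma$, and hence on $\Sigma$. On the positive axis, the first factor of $H_0$ extends to a positive continuous function on $[0,\infty]$, and the second is at least $1/2$. The identity holds by construction. ∎

We use Laplace inversion in the following standard form. Let $\hat f$ be analytic on $\operatorname{Re}\beta>0$, with $|\hat f(\beta)|\le C(|\beta|^{-k}+|\beta|^{-k'})$ for some $k,k'>1$. Then $\hat f$ is the Laplace transform of the continuous function
$$
f(y)=\frac b{2\pi}\int_{-\infty}^\infty e^{by(1+ir)}\hat f\big(b(1+ir)\big)\,dr,\tag{11}
$$
where $b>0$ is arbitrary. Taking $b=1/y$ shows that $|f(y)|\le C'(y^{k-1}+y^{k'-1})$.

**Lemma B.4.** *For $\delta_1,\delta_2\in(0,1)$ there is $k_0$ with the following property. Let $k\ge k_0$ and $0\le c_*A\le(1-\delta_1)k$. Let $H$ be analytic on $\operatorname{Re}\beta>0$, with $|H|\le1$ there and $H\ge\delta_2$ on $(0,\infty)$. Then $\hat f(\beta)=\beta^{-k}e^{-A/(1+2\beta)}H(\beta)$ is the Laplace transform of a positive function.*

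*Proof.* The function $f$ in (11) is real, by conjugate symmetry. Given $y>0$, the intermediate value theorem provides $b>0$ with $y=k/b-2A/(1+2b)^2$. Put $p=2b/(1+2b)$. By (11), $f(y)$ is a positive multiple of
$$
\int e^{\psi(r)}H(b+ibr)\,dr,\qquad\psi(r)=k\big(ir-\log(1+ir)\big)+\frac{A(1-p)p^2r^2}{1+ipr}.
$$
The definition (2) of $c_*$, with $v=r^2$, gives
$$
-\frac k2\log(1+r^2)\le\operatorname{Re}\psi(r)\le-\frac{\delta_1k}2\log(1+r^2).
$$
Also, $|\operatorname{Im}\psi(r)|\le(k/3+A)|r|^3\le Ck|r|^3$. Cauchy's estimate gives $|H(b+ibr)-H(b)|\le|r|$. For large $k$, the integral is therefore at least
$$
\delta_2\int(1+r^2)^{-k/2}\,dr-\int\big(|r|+Ck|r|^3\big)(1+r^2)^{-\delta_1k/2}\,dr\ \ge\ \delta_2\sqrt{\frac{2\pi}k}-\frac{C(\delta_1)}k .
$$
This is positive for all large $k$. ∎

**Completion of the proof.** Choose $\lambda$ as in Lemma B.3 and $\delta_1>0$ such that $(1+\lambda)^2\le(1-\delta_1)(1+\delta)$. Put $k=(n-1)/2$. For $\iota\in\{0,\lambda\}$, define
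$$
B_\iota(\beta)=(1+t)^{3/2}(1+x^2)\,e^{-(1+\iota)^2x^2/2}H_\iota(x),\qquad t=\frac1{2\beta},\quad x=\frac\ell{\sqrt{1+2\beta}} .
$$
The number $A=(1+\iota)^2\ell^2/2$ satisfies $c_*A\le(1-\delta_1)k$. The bounds on $H_\iota$ depend only on $\alpha$ and $\delta$. So if $n_0$ is large, Lemma B.4 applies to a constant multiple of $\beta^{-k}e^{-(1+\iota)^2x^2/2}H_\iota(x)$.

The two remaining factors of $B_\iota$ are Laplace transforms of nonnegative measures, because
$$
1+x^2=1+\frac{\ell^2}{1+2\beta},\qquad(1+t)^{3/2}=\exp\Big\{\frac32\int_0^\infty e^{-\beta y}\,\frac{1-e^{-y/2}}y\,dy\Big\}.
$$
Hence $\beta^{-k}B_\iota$ is the Laplace transform of a nonnegative function $f_\iota$. By (11) with $k'=k+3/2$, the function $W_\iota(y)=\Gamma(k)y^{1-k}f_\iota(y)$ is continuous on $(0,\infty)$ and bounded by a multiple of $(1+y)^{3/2}$.

Let $\omega\sim N(0,tI_n)$. Then $\|\omega_\perp\|^2$ is independent of $R$ and has density $\beta^ky^{k-1}e^{-\beta y}/\Gamma(k)$. Thus $\mathbb E\,W_\iota(\|\omega_\perp\|^2)=B_\iota(\beta)$. By (10) and Lemma B.3,
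$$
\sum_\iota\mathbb E\,\Psi_{\gamma_\iota,W_\iota}(\|\omega\|^2)=(1+t)(x^2-q^2)=q^2\Big(\frac t{\tau^2}-1\Big).
$$
So the two sides of (8) have the same expectation at $y=\|\omega\|^2$, for every $t>0$. Both are continuous on $(0,\infty)$ and of polynomial growth. Uniqueness of Laplace transforms gives (8) for $y>0$.

Finally, set $W_0(0)=q^2/(1-2\alpha)$ and $W_\lambda(0)=0$. This gives (8) at $y=0$, and it changes nothing for $y>0$ because $\xi^2<1$ almost surely. ∎

### B.2 Proof of Proposition B.2

Let $f=g_0+\varepsilon h$. Since $h>0$ outside a compact set, we have $g_0/2\le f\le Ce_b$ for all small $\varepsilon>0$. The distribution $G$ with density proportional to $f$ has $V(G)<\tau^2$.

Let $\ell$ range over a compact neighborhood of $\ell_\tau$ on which $\ell s(b)>q$. The following two facts hold uniformly in $\ell$ and $\eta$.

(i) If $|f_1|\le Ce_{b_1}$, then $\sup_z|\Xi_{f_1}|/\Xi_{e_b}\to0$ as $\|u\|+|m|\to\infty$. To see this, use $|\kappa_\ell|\le2\cosh(\ell\,\cdot)$ in the numerator and (7) in the denominator. The ratio is at most a constant times
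$$
\exp\big\{-(b_1-b)\|u\|^2-\big(s(b)^2-s(b_1)^2\big)\big(m^2/2-\ell|m|\big)\big\}.
$$

(ii) For bounded $(u,m)$, $\Xi_f\to\infty$ as $|z|\to\infty$, uniformly in small $\varepsilon$. This follows from $\kappa_\ell(x)\ge\alpha e^{\ell|x|}-1$ and the bounds on $f$.

First let $\ell=\ell_\tau$, so that $\Xi_{g_0}\ge0$. By (i) with $f_1=h_1$, and by (ii), $\Xi_f>0$ outside a compact set of $(\eta,u,m,z)$ that does not depend on $\varepsilon$. On this set, $\Xi_{g_0}$ and $\Xi_h$ are continuous, and $\Xi_h>0$ wherever $\Xi_{g_0}=0$. Hence $\Xi_f>0$ everywhere for small $\varepsilon$.

Fix such an $\varepsilon$. By (i) with $f_1=g_0+\varepsilon h_1$, and by (ii), $\Xi_f>0$ outside a compact set that does not depend on $\ell$. By continuity, $\Xi_f>0$ also on this set for some $\ell<\ell_\tau$. Theorem 3.1 gives $L(G)\le2\ell<2\ell_\tau$. ∎

## Appendix C: Proof of Theorem 3.4

Write $M=\min\{2q/\tau,\sqrt{8(n+1)\log(1/\tau)}\}$.

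**Upper bound.** Gaussian noise has $L=(2q/\tau)\sqrt{1+\tau^2}$. The mixture in the theorem has $V\le t_1+\varepsilon t_2=\tau^2$. For it, the logarithm in Proposition 3.3 equals
$$
\frac{n+1}2\log\frac{2t_2}{\tau^2}+\log\frac{\sqrt{1+t_2}}{2\alpha}=(1+o(1))(n+1)\log(1/\tau),
$$
uniformly in $n$. Since $t_2\to\infty$, this proves the upper bound.

**Lower bound.** If the bound fails, there are $\delta\in(0,1/2)$ and a sequence of triples $(\tau,n,G)$ with $\tau\to0$, $V(G)\le\tau^2$ and $L(G)\le2\ell$, where $2\ell=(1-\delta)M$. Passing to a subsequence, we may assume that $n$ is constant or that $n\to\infty$.

Put $y_0=(1+\delta)n\tau^2$ and $y_1=(1+2\delta)n\tau^2$. Let $W$ equal $1$ on $[0,y_0]$ and $0$ on $[y_1,\infty)$, and let it be linear in between. Put $\gamma=\gamma_{0,0}$ and $\Psi=\Psi_{\gamma,W}$. We show that, for some $c_0>0$ and uniformly in $y\ge0$,
$$
\Psi(y)\le-c_0W(y)+o(1)(1+y/y_1).\tag{12}
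$$
Markov's inequality then gives $\mathbb E\,\Psi(\|\omega\|^2)\le-c_0\delta/(1+\delta)+o(1)$, which contradicts (4).

*The range $y\le2y_1$.* If $n$ is constant, then $\ell\sqrt y\to0$ uniformly, and so $\gamma(\sqrt y\,\xi)\to2\alpha-1<0$. As $W$ is nonincreasing, (12) follows.

If $n\to\infty$, put $x=\ell\sqrt{y/n}\le2q$, so that $\gamma(\sqrt y\,\xi)=e^{-y\xi^2/2}\kappa_1(x\sqrt n\,\xi)$. We have $y\xi^2\le4\tau^2n\xi^2$ and
$$
|W(y(1-\xi^2))-W(y)|\le4\xi^2/\delta .
$$
Moreover, $\sqrt n\,\xi$ converges in distribution to $U$, and $\mathbb Ee^{a\sqrt n\xi}\le e^{a^2/2}$ for all real $a$. By uniform integrability and (6),
$$
\Psi(y)=W(y)\,\mathbb E\kappa_1(xU)+o(1)=2j(x)W(y)+o(1),
$$
uniformly in $y$. Where $W(y)>0$, we have $x\le(1-\delta)\sqrt{1+2\delta}\,q<q$. There $j(x)$ is negative and bounded away from zero, which gives (12).

*The range $y=\varrho^2y_1$ with $\varrho>\sqrt2$.* Here $W(y(1-\xi^2))$ vanishes unless $1-\xi^2\le\varrho^{-2}$. This event has probability at most $\varrho^{-(n-1)}$. The bound is trivial for $n=1$. For $n\ge2$, it holds because $1-\xi^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ distribution, which is stochastically larger than $\mathrm{Beta}(\frac{n-1}2,1)$. Since $\gamma(r)\le e^{\ell|r|-r^2/2}$, we obtain
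$$
\Psi(y)\le\frac y{y_1}\exp\Big\{\min\big(\ell\sqrt y,\ \ell^2/2\big)-(n+1)\log\varrho\Big\}.\tag{13}
$$

If $\varrho\ge\tau^{-(1-\delta)}$, then
$$
\ell^2/2\le(1-\delta)^2(n+1)\log(1/\tau)\le(1-\delta)(n+1)\log\varrho .
$$
The exponent in (13) is then at most $-\delta(n+1)\log\varrho$, which tends to $-\infty$.

If $\varrho<\tau^{-(1-\delta)}$, then
$$
\ell\sqrt y\le2(n+1)\tau^\delta\sqrt{\log(1/\tau)}=o(n+1).
$$
For $n\to\infty$, the exponent in (13) is at most $(n+1)(o(1)-\log\sqrt2)\to-\infty$. For constant $n$, we have $\ell\sqrt y\to0$, so that eventually $\gamma(\sqrt y\,\xi)\le0$ and $\Psi(y)\le0$. This proves (12) in all cases. ∎
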